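# The Limits of Calibration in Greedy Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized greedy policy adds the same pseudo-observations to every arm and pulls the arm with the highest smoothed success rate. Recent work reports that such policies outperform leading bandit algorithms once the pseudo-observations are calibrated from data. We determine how far any calibration can go. For $K$ Bernoulli arms with randomly drawn means, the best calibration rule has asymptotically $K/2$ times the regret of the best unrestricted policy, even if it may recalibrate arbitrarily in every period. An explicit rule attains this factor. For $K\ge3$, every rule that attains it must sometimes use a pessimistic prior. We also prove a finite-horizon lower bound that is uniform in $K$, and we show that the existing plug-in calibrations have regret at least $T^{0.95}$ at long horizons.

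## 1. Introduction

Platforms and clinical programs often rank alternatives by a smoothed success rate and assign the next customer or patient to the top one. The rule is cheap to run and easy to explain. Its only design choice is the smoothing.

Zhou, Li, and Wang (2026), henceforth ZLW, study this rule for Bernoulli bandits. An arm with $S_i$ successes in $N_i$ pulls receives the score
$$\frac{S_i+\alpha}{N_i+\beta}.$$
They derive a regret envelope for fixed $(\alpha,\beta)$ and calibrate the pair online by minimizing that envelope at estimated means. The resulting policies beat Thompson sampling and information-directed sampling in their experiments. They observe that the margin narrows with more arms, and they suggest sharper approximations as the source of further gains.

A sharper approximation would produce another rule for choosing $(\alpha,\beta)$. We therefore ask what the best such rule can achieve. We let the pair depend arbitrarily on the history and the horizon. As in the ZLW experiments, we average regret over independently drawn arm means. Our main result is
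$$\frac{\text{regret of the best calibration rule}}{\text{regret of the best policy}}\longrightarrow\frac K2\qquad\text{as }T\to\infty .$$
With two arms, calibration loses nothing at first order. Each further arm adds half of the optimal regret.

The factor comes from near-ties. At long horizons, regret is dominated by instances in which the two best arms are close. An unrestricted policy resolves the tie by sampling those two arms. If the best arm has more pulls than the runner-up, a greedy policy can reach the runner-up only through an optimistic prior. Because the prior is shared, each of the other $K-2$ arms then incurs as much regret as the runner-up, however poor it is.

If the runner-up has more pulls, a pessimistic prior can keep it in play without disturbing the other arms. We show that this can be arranged with probability one half, and no more. The ratio is therefore $\frac12(K-1)+\frac12=K/2$.

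### 1.1. Literature Review

Lai and Robbins (1985) identify the optimal logarithmic regret on a fixed instance. Lai (1987) shows that the optimal regret averaged over a smooth prior grows as $\log^2T$ and finds the constant. We use their change-of-measure argument and Lai's confidence level $\log(T/n)$; see also Kaufmann (2018). Garivier, Kaufmann, and Lattimore (2016) prove that explore-then-commit strategies lose a factor of two in two-armed Gaussian bandits. Our theorem is a statement of the same kind about a different class, and our finite-horizon example uses a reflected-gap alternative as in their known-gap analysis.

The closest work besides ZLW concerns the index $S_i/N_i+\alpha_t/N_i$, which is the case $\beta=0$. Cowan and Katehakis (2015) prove that a deterministic, concave, unbounded and sublinear schedule $\alpha_t$ gives regret asymptotic to $(K-1)\alpha_t$ almost surely. The observation that this bonus equalizes regret across arms is theirs. Liu et al. (2020) obtain the same index from reward-biased maximum likelihood and prove logarithmic regret with an estimated gap. Simchi-Levi, Zheng, and Zhu (2022) and Lee and Oh (2026) prove worst-case and tail guarantees for bonuses of order $1/N_i$.

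These papers analyze specified tunings. We know of no earlier lower bound specific to this class that covers all data-dependent tunings. Over that larger class, the factor $K-1$ suggested by deterministic schedules is not the right one.

### 1.2. Contributions

The paper makes two contributions.

First, it proves lower bounds for every calibration rule (Section 2). They follow from one nonasymptotic inequality, which converts exploration of the runner-up into regret on every other arm. It yields the factor $K/2$ both under a prior and on a family of four instances. A refinement shows that the optimism condition imposed by ZLW carries a strictly larger factor.

Second, it constructs a calibration that attains $K/2$ and shows that the two implementable ZLW rules are polynomially far from this limit (Section 3).

Section 4 concludes. All proofs are in the electronic companion.

## 2. Bounding Regret for Calibrated Greedy Policies

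### 2.1. Problem Setup

There are $K\ge2$ Bernoulli arms with means $p=(p_1,\dots,p_K)$ and a horizon $T\ge K$. Each arm has an independent reward stream, and $Y_i(n)$ is the sum of the first $n$ rewards of arm $i$. We write $N_i$ and $S_i=Y_i(N_i)$ for the current pulls and successes, and $N_i(T)$ for the final count.

Let $a$ be the best arm and $b$ the runner-up. Put $\delta_j=p_a-p_j$ and $\delta=\delta_b$. The regret of a policy $\pi$ is
$$R_\pi(T;p)=\sum_j\delta_j\,\mathbb E_p[N_j(T)].$$
The Bernoulli Kullback–Leibler divergence is denoted by $\mathrm{kl}$.

For averaged results, the means are independent with density $f$ and distribution function $F$. For some $\epsilon\in(0,1/2)$, the density is continuous and positive on $[\epsilon,1-\epsilon]$ and zero elsewhere. The Uniform$[0.01,0.99]$ environment of ZLW is an example. With $H$ the joint law of the means, define
$$B_\pi(T)=\int R_\pi(T;p)\,dH(p),\qquad c_f=\binom K2\int x(1-x)f(x)^2F(x)^{K-2}\,dx .$$
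Lai (1987) shows that the infimum of $B_\pi(T)$ over all policies is $(1+o(1))\,c_f\log^2T$. We use this fact only to interpret our bounds as ratios.

### 2.2. Calibrated Greedy Policies

A *calibrated greedy policy* first pulls each arm once. In each later period it chooses $\alpha_t,\beta_t\ge0$ and pulls a maximizer of
$$\frac{S_i+\alpha_t}{N_i+\beta_t}.$$
The pair and the tie-breaking may be randomized and may depend on the history, on $T$, and on $f$.

The class contains the Horizon-Aware and Fully Adaptive policies of ZLW. It also contains every greedy rule that fits a common Beta prior by empirical Bayes. It excludes the ZLW Oracle, which is told the true means.

Let $\tilde p_i=(S_i+1/2)/(N_i+1)$. We call a calibrated policy *optimistic* if, in every period $t>K$ and on every instance in the support of $H$,
$$\alpha_t\ge\beta_t\min\{p_a,\ \max_i\tilde p_i\}.$$
This covers both the ZLW feasibility condition $\alpha\ge p_a\beta$ and its plug-in version.

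### 2.3. A Sharp Two-Sided Regret Bound

In the following theorem, $K$ and $f$ are fixed, $T\to\infty$, and policies may vary with $T$.

**Theorem 1 (Optimal regret over all calibrations).**

1. **Lower bound.** *Every calibrated greedy policy satisfies*
$$B_\pi(T)\ge\Big(\frac K2-o(1)\Big)c_f\log^2T .$$
2. **Attainment.** *Algorithm 1, which does not use $f$, is a calibrated greedy policy with*
$$B_\pi(T)\le\Big(\frac K2+o(1)\Big)c_f\log^2T .$$
3. **Cost of optimism.** *If $K\ge3$, there is $\kappa>0$ such that every optimistic calibrated policy satisfies*
$$B_\pi(T)\ge\Big(\frac K2+\kappa-o(1)\Big)c_f\log^2T .$$

The obstruction does not require a prior or a fixed number of arms.

**Theorem 2 (Finite-horizon lower bound).** *Let $0<\delta\le1/4$ and $z=\log(T\delta^2/K)\ge1$. Fix any $p_3,\dots,p_K\in[0,\frac12-\delta]$. Consider the four instances in which $\{p_1,p_2\}$ equals $\{\frac12,\frac12-\delta\}$ or $\{\frac12,\frac12+\delta\}$. Every calibrated greedy policy, including one designed for this family, has on one of these instances*
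$$R_\pi(T;p)\ge\frac K2\cdot\frac{\delta z}{\mathrm{kl}(\frac12-\delta,\frac12+\delta)}\,\big(1-Cz^{-1/3}\big),$$
*where $C$ is an absolute constant.*

For small $\delta$ and large $z$, the bound is about $Kz/(16\delta)$. It holds even when arms $3,\dots,K$ are known never to pay. An explore-then-commit policy that ignores those arms has regret $O(\delta^{-1}\log(T\delta^2))$.

### 2.4. Proof Roadmap: Forced Exploration and Change of Measure

Suppose a calibrated policy pulls arm $i$ with winning score $x$. Then $S_i+\alpha_t=x(N_i+\beta_t)$, while $S_j+\alpha_t\le x(N_j+\beta_t)$ for every $j$. Subtracting removes the calibration:
$$S_i-S_j\ge x\,(N_i-N_j)\qquad\text{for all }j.\tag{1}$$
Thus the chosen arm lies on the upper convex hull of the points $(N_j,S_j)$. After initialization, this is the only restriction used in Theorem 2 and in Part 1 of Theorem 1.

Given an instance, let $\bar{\mathbb P}$ be the law obtained when a fair coin decides whether the two largest means are exchanged. Let $\bar R$ be the corresponding regret. Under $\bar{\mathbb P}$, the letters $a$ and $b$ still denote the better and the worse of these two arms.

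**Proposition 3 (Forced exploration).** *Suppose $0<p_b<p_a<1$ and all other means are at most $p_b$. For a calibrated greedy policy and an integer $m\ge1$, let $\xi=\bar{\mathbb P}(N_b(T)\le m)$. Then*
$$\bar R\ge m\delta\Big(\frac K2-(K-1)\xi\Big)-2(K-2)\sqrt m .$$

The proof has two steps. First, (1) allows one arm to overtake another in pulls only when the data favor it at least weakly. Hence the runner-up is the first to exceed $m$ pulls with probability at most $1/2$. Second, when it is not first, its next pull requires a winning score of about $p_a$ or more. Inequality (1) then forces regret of about $m\delta$ on every other arm.

The classical argument of Lai and Robbins shows that $\xi$ must be small.

**Lemma 4 (Change of measure).** *Let $p'$ be $p$ with $p_b$ replaced by $q\in(p_a,1)$. Let $d=\mathrm{kl}(p_b,q)$, and let $V$ be the variance under $p_b$ of the one-sample log-likelihood ratio of $p_b$ to $q$. For every policy, $1\le m<T$ and $r>0$,*
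$$\mathbb P_p(N_b(T)\le m)\le\frac{mV}{r^2}+\frac{e^{md+r}R_\pi(T;p')}{(q-p_a)(T-m)} .$$

Appendix A proves these two statements and Theorem 2. Appendix B integrates them to prove Parts 1 and 3 of Theorem 1.

## 3. Optimal and Plug-In Calibration

### 3.1. Escort Calibration

The lower bound suggests a design. Choose one of the two contenders early, when the choice is essentially a coin toss, and keep it ahead until the data rule it out. If it is the runner-up, it receives its required samples at negligible cost to the other arms.

The policy uses three moves.

- An **even** move sets $(\alpha,\beta)=(T^2,0)$. It pulls an arm with the fewest pulls.
- A **back** move sets $(\alpha,\beta)=(0,T^2)$. It pulls an arm with the most successes.
- The $s$th **probe** sets $(\alpha,\beta)=(\sqrt s,0)$.

An arm is the *leader* if it has strictly more successes than every other arm. Put
$$\Lambda=\log T,\qquad h(n)=\log(T\Lambda^3/n),\qquad \mathcal N=\{\lceil(1+1/\Lambda)^k\rceil:k\ge0\}\cap[1,T],$$
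and define
$$U_i=\min_{n\in\mathcal N,\ n\le N_i}\sup\{q\le1:n\,\mathrm{kl}(Y_i(n)/n,q)\le h(n)\},\qquad L=\max_i\Big(\frac{S_i}{N_i}-\frac{\Lambda^{1/4}}{\sqrt{N_i}}\Big).$$

**Algorithm 1: Escort Calibration**

1. **Stage 1.** Pull each arm once. Make even moves until each arm has $n_0=\lceil\Lambda\rceil$ pulls.
2. **Stage 2.** In each period, go to Stage 3 if there is a leader $e$ with $U_e<L$. Otherwise, probe if there is a leader ahead by at least two successes, and make a back move if there is not.
3. **Stage 3.** Probe in each period.
4. **Commitment.** Before each move in Stages 2 and 3, check whether there is a leader $e$ with $U_j<S_e/N_e-\sqrt{\Lambda/N_e}$ for all $j\ne e$. If so, make back moves until time $T$.

Once a leader exists in Stage 2, it remains the leader throughout that stage. After commitment, only the leader is pulled. Appendix C proves Part 2 of Theorem 1.

### 3.2. Plug-In Calibration

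The ZLW rules insert estimated gaps into a formula derived for the true gaps. A run of early failures makes the best arm appear far behind. The formula then prescribes little regularization, and the error is never corrected.

**Proposition 5 (Polynomial regret of plug-in calibration).** *Fix $K\ge2$ and let the means be independent Uniform$[0.01,0.99]$. The Horizon-Aware and Fully Adaptive policies of ZLW, with their backoff $0.2$, satisfy $B_\pi(T)\ge T^{0.95}$ for all sufficiently large $T$.*

Appendix D gives the proof. The event responsible is very rare, so the proposition is compatible with the ZLW experiments, whose horizons are at most $8{,}000$.

## 4. Conclusion

Better calibration can reduce the long-horizon regret of regularized greedy from nearly linear to order $\log^2T$. With two arms it can reach the optimal constant. With more arms, sharing one prior costs exactly a factor $K/2$, and only rules that are sometimes pessimistic attain that factor. Further gains require leaving the class, for example by removing poor arms or giving arms separate priors.

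Two questions remain. We have not determined the best constant among optimistic rules. Algorithm 1 is also designed to establish sharpness, and we make no claim about its performance at short horizons.

---

# Electronic Companion

## A. Forced Exploration

### A.1. Proof of Proposition 3

Let $E=\{N_b(T)>m\}$. Let $W\subseteq E$ be the event that arm $b$ receives its $(m+1)$th pull while $N_a\le m$.

*Step 1. The runner-up is first with probability at most $1/2$.*

Give the two exchanged arms the fixed labels 1 and 2, and set $\ell_K=1$. For $t>K$, let $\ell_t$ be the one with more pulls after period $t$, keeping $\ell_t=\ell_{t-1}$ when the counts are equal.

If $\ell_t\ne\ell_{t-1}$, the two counts were equal before period $t$ and $\ell_t$ was pulled. By (1), $S_{\ell_t}\ge S_{\ell_{t-1}}$ before that pull. Given the preceding history and the action, the posterior odds that $\ell_t$ is the better arm are
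$$\Big(\frac{p_a(1-p_b)}{p_b(1-p_a)}\Big)^{S_{\ell_t}-S_{\ell_{t-1}}}\ge1 .$$
So a change of lead does not increase the conditional probability that the lead arm is $b$.

Let $\tau$ be the first period after which one of the two arms has $m+1$ pulls. The event $\{t\le\tau\}$ is determined before period $t$. Hence $\bar{\mathbb P}(\ell_{t\wedge\tau}=b)$ is nonincreasing in $t$, and it equals $1/2$ at $t=K$. On $W$ we have $\ell_{T\wedge\tau}=b$. Therefore
$$\bar{\mathbb P}(W)\le\tfrac12 .\tag{A.1}$$

*Step 2. Fluctuations.*

For $j\notin\{a,b\}$, define
$$Z_a=m\sup_{n\ge m}\Big(p_a-\frac{Y_a(n)}n\Big)_+,\quad Z_b=(Y_b(m)-mp_b)_+,\quad Z_j=\max_{0\le n\le m}(np_j-Y_j(n)).$$
Each exceeds $w>0$ with probability at most $e^{-2w^2/m}$. For $Z_b$ and $Z_j$, this is Hoeffding's maximal inequality. For $Z_a$, apply Ville's inequality to the supermartingale $\exp\{\theta(np_a-Y_a(n))-n\theta^2/8\}$ with $\theta=4w/m$. Integrating the tails gives
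$$\bar{\mathbb E}[Z_a+Z_b+Z_j]\le3\sqrt{\pi m/8}\le2\sqrt m .$$

*Step 3. A high winning score forces regret on arm $j$.*

On $E$, consider the decision that gives $b$ its $(m+1)$th pull, and let $x$ be the winning score. We claim that every $y\le\min\{x,p_a\}$ satisfies
$$\delta_jN_j\ge m(y-p_b)-Z_b-Z_j .\tag{A.2}$$
If $N_j\ge m$, the left side is at least $m\delta$ and the claim holds. Otherwise (1) gives
$$mp_b+Z_b-N_jp_j+Z_j\ge S_b-S_j\ge y(m-N_j).$$
Rearranging and using $y-p_j\le\delta_j$ proves (A.2).

*Step 4. The score is high on $E\setminus W$.*

On this event, $N_a>m$ at the same decision. Put $y=p_a-Z_a/m$, so that $S_a\ge yN_a$. If $m\delta>Z_a+Z_b$, then also $S_b\le ym$, and (1) gives
$$x(N_a-m)\ge S_a-S_b\ge y(N_a-m).$$
Thus $x\ge y$, and (A.2) yields
$$\delta_jN_j(T)\ge m\delta-Z_a-Z_b-Z_j\qquad\text{on }E\setminus W.\tag{A.3}$$
If $m\delta\le Z_a+Z_b$, then (A.3) is trivial.

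By (A.1), $\bar{\mathbb P}(E\setminus W)\ge\frac12-\xi$. Consequently,
$$\bar{\mathbb E}[\delta\min\{N_b(T),m\}]\ge m\delta(1-\xi),\qquad \bar{\mathbb E}[\delta_jN_j(T)]\ge m\delta(\tfrac12-\xi)-2\sqrt m .\tag{A.4}$$
Summing over the suboptimal arms proves the proposition. ∎

### A.2. Proof of Lemma 4

The log-likelihood ratio of $p$ to $p'$ is a sum over the observed rewards of arm $b$. By Kolmogorov's inequality, its first $m$ partial sums are all at most $md+r$, except with probability at most $mV/r^2$ under $p$. Hence
$$\mathbb P_p(N_b(T)\le m)\le mV/r^2+e^{md+r}\,\mathbb P_{p'}(N_b(T)\le m).$$
Under $p'$, each pull of an arm other than $b$ costs at least $q-p_a$. So
$$R_\pi(T;p')\ge(q-p_a)(T-m)\,\mathbb P_{p'}(N_b(T)\le m).\qquad∎$$

### A.3. Proof of Theorem 2

Take $p_a=\frac12$, $p_b=\frac12-\delta$ and $q=\frac12+\delta$. Then
$$d=2\delta\log\frac{1+2\delta}{1-2\delta}\in[8\delta^2,9\delta^2],\qquad V\le\frac{d^2}{4\delta^2}\le\frac{9d}4 .$$
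By enlarging $C$, we may assume that $z$ exceeds any given absolute constant. We may also assume regret at most $Kz/\delta$ on the two instances containing $q$, since otherwise the theorem holds.

Set $r=z^{2/3}$ and $m=\lfloor(z-2r)/d\rfloor$. Since $T\delta^2=Ke^z$, we have $m\le T/2$. Applying Lemma 4 to both labelings gives
$$\xi\le\tfrac94z^{-1/3}+2ze^{-r}=O(z^{-1/3}).$$
Also $m=(z/d)(1-O(z^{-1/3}))$ and $\sqrt m=O(z^{-1/2})\,m\delta$. All implied constants are absolute. Proposition 3 now gives the stated bound for $\bar R$, and hence for one of the two labelings. ∎

## B. Lower Bounds under a Prior

### B.1. The Contribution of Near-Ties

Recall that $\Lambda=\log T$, and define
$$m^\star(p)=\frac{2p_a(1-p_a)\log(T\delta^2)}{\delta^2}.$$
The pair $(p_a,\delta)$ has density $K(K-1)f(x)f(x-y)F(x-y)^{K-2}$ at $(x,y)$, for $y>0$. Let $g(y)$ be the integral over $x$ of this density times $2x(1-x)$. Then $g$ is bounded, and $g(y)\to4c_f$ as $y\downarrow0$.

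For $0\le\eta<1/4$, the substitution $y=T^{-s}$ gives
$$\int_{T^{\eta-1/2}\le\delta\le T^{-\eta}}\delta m^\star\,dH=\Lambda^2\int_\eta^{1/2-\eta}g(T^{-s})(1-2s)\,ds=(1-4\eta+o(1))\,c_f\Lambda^2 .\tag{B.1}$$
Adding the restriction $p_a+\delta\le1-\epsilon$ leaves the limit of $g$ unchanged, so the final expression still applies.

### B.2. Proof of Theorem 1, Part 1

We may assume $B_\pi(T)\le\Lambda^3$. Fix a small $\eta>0$ and let
$$\mathcal A=\{p:\ T^{\eta-1/2}\le\delta\le T^{-\eta},\ p_a+\delta\le1-\epsilon\}.$$
Put $m(p)=\lfloor(1-4\eta)m^\star(p)\rfloor$ on $\mathcal A$ and $m(p)=0$ elsewhere. Implied constants in this subsection may depend on $\eta$, $K$ and $f$.

On $\mathcal A$, let $\lambda=\log(T\delta^2)\ge2\eta\Lambda$. Apply Lemma 4 with $q=p_a+\eta\delta$ and $r=\eta\lambda$. Uniformly on $\mathcal A$,
$$d=(1+o(1))\frac{(1+\eta)^2\delta^2}{2p_a(1-p_a)},\qquad V=O(\delta^2).$$
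Because $(1-4\eta)(1+\eta)^2<1-2\eta$, we have $md\le(1-2\eta)\lambda$ for large $T$. Also $m\le T/2$ and $m\delta^2\le\Lambda/2$. The lemma therefore gives
$$m\delta\,\mathbb P_p(N_b(T)\le m)\le O(m\delta/\Lambda)+\eta^{-1}\Lambda T^{-2\eta^2}R_\pi(T;p').$$

For fixed labels $a,b$, the map $p\mapsto p'$ is linear with absolute determinant $\eta$, and $p'$ lies in the support of $H$. The density of $H$ is bounded above and below on its support. Hence $\int_{\mathcal A}R_\pi(T;p')\,dH(p)=O(\Lambda^3)$.

Exchanging the two largest means preserves $H$, $\mathcal A$ and $m$. It follows that
$$\int_{\mathcal A}m\delta\,\xi\,dH=O(\Lambda),\qquad\int_{\mathcal A}\sqrt m\,dH=O(\Lambda^{3/2}),\qquad\int_{\mathcal A}m\delta\,dH=\big((1-4\eta)^2+o(1)\big)c_f\Lambda^2 .\tag{B.2}$$
Integrating Proposition 3 over $\mathcal A$ gives
$$B_\pi(T)\ge\Big((1-4\eta)^2\frac K2-o(1)\Big)c_f\Lambda^2 .$$
Let $\eta\downarrow0$. ∎

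### B.3. Proof of Theorem 1, Part 3

Keep the notation of Section B.2 and put $n_1=\lceil12/\delta^2\rceil$. For $p\in\mathcal A$, let $D$ be the event that $b$ receives its $(m+1)$th pull while $N_a\le n_1$. Define
$$\Phi=\frac1{c_f\Lambda^2}\int_{\mathcal A}m\delta\,\mathbb P_p(D)\,dH .$$
We show that extra regret arises whether $\Phi$ is small or large.

*Step 1. If $D$ is rare, another arm incurs extra regret.*

By the tail bound for $Z_a$ with $n_1$ in place of $m$, the event
$$\{Y_a(n)/n\ge p_a-\delta/4\ \text{ for all }n\ge n_1\}$$
has probability at least $1-e^{-3/2}>3/4$. On it, $N_a\ge n_1$ implies $\tilde p_a\ge p_a-\delta/2$.

Under an optimistic policy, the score of arm $a$ is at least $\min\{S_a/N_a,p_a,\tilde p_a\}$. So on the intersection of this event with $W\setminus D$, inequality (A.2) applies with $y=p_a-\delta/2$. Together with (A.3) and (A.1), this gives
$$\begin{aligned}\bar{\mathbb E}[\delta_jN_j(T)]&\ge m\delta\Big[\bar{\mathbb P}(E\setminus W)+\tfrac12\big(\bar{\mathbb P}(W)-\bar{\mathbb P}(D)-\tfrac14\big)\Big]-2\sqrt m\\&\ge m\delta\Big[\tfrac58-\xi-\tfrac12\bar{\mathbb P}(D)\Big]-2\sqrt m .\end{aligned}$$
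Use this bound for the third-best arm and (A.4) for the others. By (B.2),
$$\frac{B_\pi(T)}{c_f\Lambda^2}\ge(1-4\eta)^2\Big(\frac K2+\frac18\Big)-\frac\Phi2-o(1).\tag{B.3}$$

*Step 2. If $D$ is common, the runner-up is oversampled at twice the gap.*

Let $p''$ be $p$ with $p_a$ raised to $p_a+\delta$. The event $D$, defined with $m(p)$ and $n_1(p)$, depends on the stream of arm $a$ only through its first $n_1$ entries. Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P_p(D)^2\le\Big(1+\frac{\delta^2}{\epsilon(1-\epsilon)}\Big)^{n_1}\mathbb P_{p''}(D)\le C_\epsilon\,\mathbb P_{p''}(D).$$

Define $X(p)=\delta\,\mathbb E_p[(N_b(T)-m(p))_+]$. This part of the regret is not counted in (A.4). For large $T$ we have $m(p'')\le m(p)/2$, and the gap of $p''$ is $2\delta$. Therefore
$$X(p'')\ge m(p)\,\delta\,\mathbb P_p(D)^2/C_\epsilon .$$
The map $p\mapsto p''$ is injective, has Jacobian 2, and stays in the support of $H$. Changing variables and applying Cauchy–Schwarz with (B.2) gives
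$$\int X\,dH\ge c\,\Phi^2c_f\Lambda^2$$
for large $T$, where $c>0$ does not depend on $\eta$ or the policy. Adding this to the integral of (A.4) yields
$$\frac{B_\pi(T)}{c_f\Lambda^2}\ge(1-4\eta)^2\frac K2+c\,\Phi^2-o(1).\tag{B.4}$$

Use (B.3) when $\Phi\le1/8$ and (B.4) otherwise. Letting $\eta\downarrow0$ proves the claim with $\kappa=\min\{1/16,c/64\}$. ∎

## C. Regret of the Escort Calibration

Relabel the arms so that $p_1>p_2>\dots>p_K$; ties have prior probability zero. Throughout, $T$ is large. Constants $C$ and $c$ depend only on $K$ and $f$ and may change between lines.

The even and back moves act as described. If $N_i<N_j$, then $T^2/N_i-T^2/N_j>1$. If $S_i>S_j$, then $S_i(N_j+T^2)-S_j(N_i+T^2)\ge T^2-S_jN_i>0$.

For $1\le u\le\Lambda$, define
$$G_u=\{|Y_i(n)/n-p_i|\le\sqrt{u/n}\ \text{ for all }i\text{ and }1\le n\le T\}.$$
Hoeffding's maximal inequality on the blocks $2^k\le n<2^{k+1}$ gives $\mathbb P(G_u^c)\le C\Lambda e^{-u}$.

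### C.1. Pathwise Estimates

Let $s$ be the number of probes made so far, and let $s_j$ be the number that pulled arm $j$.

**Lemma C.1.** *Let $0<\gamma\le1/4$. On $G_u$, the following hold at every decision from the end of Stage 1 up to commitment.*

*(a) For every $j$, $\delta_js_j\le3u\sqrt s$. For $j\ne1$,*
$$\delta_js_j\le\frac{\sqrt s+u^2/(\gamma\delta_j)}{1-\gamma}.$$

*(b) If $s\ge1$, then*
$$N_j\ge\frac{(1-2\gamma)\sqrt s}{\delta_j+3Ku/(\gamma\sqrt s)}.$$

*(c) $U_j\le p_j+3\sqrt{\Lambda/N_j}$.*

*(d) There is a constant $C_0$ such that, if a Stage 2 back move pulls arm $j$ with $N_j\ge C_0\Lambda$, then*
$$U_j\ge p_1-C(u+\Lambda^{1/4})/\sqrt{N_j}.$$

Parts (a) and (b) are quantitative counterparts of the count estimates of Cowan and Katehakis (2015).

*Proof.* (a) Assume $s_j\ge1$, and let the last probe on $j$ have index $s'\in[s_j,s]$. Arm $j$ then had at least $s_j$ pulls, counting its initial pull. Its score was at most $p_j+\sqrt{u/s_j}+\sqrt s/s_j$. The score of arm 1 was at least
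$$p_1+\min_{n>0}\big(\sqrt{s'}/n-\sqrt{u/n}\big)=p_1-\frac u{4\sqrt{s'}}.$$
Comparing the two scores gives $\delta_js_j\le\sqrt s+2u\sqrt{s_j}$. The first claim follows from $s_j\le s$. The second follows from $2u\sqrt{s_j}\le\gamma\delta_js_j+u^2/(\gamma\delta_j)$.

(b) Some arm receives at least $\gamma s/K$ of the probes with index above $(1-\gamma)s$. At the last of these, the winning score is at most $p_1+2Ku/(\gamma\sqrt s)$. If arm $j$ then has $n\le N_j$ pulls, its score is at least
$$p_j-\sqrt{\frac un}+\frac{(1-\gamma)\sqrt s}n\ge p_j-\frac u{4\gamma\sqrt s}+\frac{(1-2\gamma)\sqrt s}n .$$
Comparing the two scores proves (b).

(c) The grid contains some $n\in[N_j/(1+1/\Lambda),N_j]$. Since $h(n)\le2\Lambda$, Pinsker's inequality gives $U_j\le p_j+2\sqrt{\Lambda/n}$, which implies (c).

(d) If there is no leader, no success has yet occurred in Stage 2, so $S_j\le n_0$. If there is a leader, it is $j$, it is ahead by exactly one success, and every other arm has at most $n_0+s$ successes. In both cases $S_j\le n_0+s+1$.

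For $C_0$ large, $G_u$ gives $S_j\ge\epsilon N_j/2$, and hence $s\ge\epsilon N_j/4>0$. A probe has therefore been made, so $j$ is the leader. Since Stage 2 continues, $U_j\ge L$.

Some arm $i$ has $s_i\ge s/K$, and (a) gives $\delta_i\le3Ku/\sqrt s$. Thus
$$L\ge p_1-3Ku/\sqrt s-(\sqrt u+\Lambda^{1/4})\sqrt{K/s}.$$
Substituting $s\ge\epsilon N_j/4$ proves (d). ∎

Put $\omega=u^2+\Lambda$. By (c) and (d), a Stage 2 back move can pull $j\ne1$ only when $N_j\le C\omega/\delta_j^2$. Including Stage 1, we obtain on $G_u$, up to commitment,
$$N_j-s_j\le C\omega/\delta_j^2\qquad(j\ne1).\tag{C.1}$$
Taking $\gamma=1/4$ in (b) and then using (c) gives a constant $C_1$ such that
$$\sqrt s\ge C_1\Lambda/\delta_j\quad\Longrightarrow\quad U_j\le p_1-\delta_j/2 .\tag{C.2}$$

**Lemma C.2.** *There is a constant $C_2\ge1$ with the following property on $G_u$. If the policy has not committed and $s\ge C_2\omega/\delta^2$, then arm 1 is the leader. If also $U_j<p_1-3\sqrt{\Lambda/s}$ for all $j\ne1$, the policy commits.*

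*Proof.* For $C_2$ large, Lemma C.1(a) and (C.1) give, for $j\ne1$,
$$N_j\le3u\sqrt s/\delta+C\omega/\delta^2\le\epsilon s/(4K).$$
Hence $N_1\ge s/2$ and $S_1\ge\epsilon N_1/2>N_j\ge S_j$. Moreover, $S_1/N_1-\sqrt{\Lambda/N_1}\ge p_1-3\sqrt{\Lambda/s}$. ∎

### C.2. Reduction to Typical Instances

Let $\rho=\min\{1/\delta,\sqrt T\}$, and let $\mathcal R$ be the sum of the gaps of all pulls made before commitment.

*Step 1. Regret before commitment.*

On $G_u$, (C.2) and Lemma C.2 bound the number of probes by $C\Lambda^2/\delta^2$. Combine this with Lemma C.1(a), (C.1), and the fact that all counts are at most $T$. The result is
$$\mathcal R\le C(u^2+\Lambda)\rho\qquad\text{on }G_u.\tag{C.3}$$

*Step 2. Regret after commitment.*

On $G_\Lambda$, commitment to $j\ne1$ requires $U_1<p_j$. Then for some $n\in\mathcal N$, the mean $\bar x=Y_1(n)/n$ satisfies $\bar x<p_j$ and $n\,\mathrm{kl}(\bar x,p_j)>h(n)$. For such $\bar x$,
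$$\mathrm{kl}(\bar x,p_1)\ge\mathrm{kl}(\bar x,p_j)+\mathrm{kl}(p_j,p_1)\ge\mathrm{kl}(\bar x,p_j)+2\delta_j^2 .$$
Since $|\mathcal N|\le\Lambda^3$, Chernoff's bound shows that this has probability at most
$$\sum_{n\in\mathcal N}\frac{n\,e^{-2n\delta_j^2}}{T\Lambda^3}\le\frac1{T\delta_j^2}.$$
The expected regret after commitment on $G_\Lambda$ is therefore at most $\sum_{j\ne1}\min\{T\delta_j,1/\delta_j\}\le K\rho$.

*Step 3. Negligible events and instances.*

From now on, let $u=\Lambda^{1/8}$ and $G=G_u$. The event $G_\Lambda^c$ contributes at most $C\Lambda$ to the regret. By (C.3), the event $G_\Lambda\setminus G$ contributes at most $C\Lambda^3e^{-u}\rho$ before commitment. Thus
$$R_\pi(T;p)\le\mathbb E[\mathcal R\mathbf 1_G]+C(\rho+\Lambda),\qquad\mathcal R\le C\Lambda\rho\ \text{ on }G.\tag{C.4}$$

Call an instance *typical* if $T^{-1/2}\le\delta\le1/\Lambda$ and $\delta_j\ge\Lambda^{-1/4}$ for all $j\ge3$. The gap $\delta$ has a bounded density, and so does $(\delta,\delta_3)$ when $K\ge3$. Hence $\int\rho\,dH=O(\Lambda)$, and the same integral over atypical instances is $O(\Lambda^{3/4})$. By (C.4), atypical instances contribute $o(\Lambda^2)$ to $B_\pi(T)$.

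### C.3. Proof of Theorem 1, Part 2

Fix $\gamma\in(0,1/4]$ and a typical instance, and work on $G$. All $o(\cdot)$ terms are uniform over typical instances for fixed $\gamma$. Put
$$\bar s=2C_2\Lambda/\delta^2,\qquad M=m^\star(p)+\gamma\Lambda/\delta^2 .$$
Note that $\omega\le2\Lambda$ and $m^\star\le\Lambda/(2\delta^2)$.

*Step 1. Commitment depends only on the runner-up.*

If $s\ge\bar s$, then $\sqrt s\ge\Lambda^{3/2}\ge C_1\Lambda/\delta_j$ for all $j\ge3$. Also $3\sqrt{\Lambda/s}\le3\delta<\delta_j/2$ for those arms. By (C.2) and Lemma C.2,
$$\text{the policy commits once }s\ge\bar s\text{ and }U_2<p_1-3\sqrt{\Lambda/s}.\tag{C.5}$$

*Step 2. The runner-up needs at most $M$ pulls.*

Suppose $N_2\ge M$, and choose $n\in\mathcal N$ with $M/(1+1/\Lambda)\le n\le N_2$. Then $Y_2(n)/n=p_2+o(\delta)$, so
$$\mathrm{kl}\Big(\frac{Y_2(n)}n,\ p_1-\frac{\gamma\delta}4\Big)=\frac{(1-\gamma/4+o(1))^2\delta^2}{2p_1(1-p_1)} .$$
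For large $T$, multiplying by $n$ gives at least
$$(1-\gamma/2)\big(\log(T\delta^2)+2\gamma\Lambda\big)\ge\log(T\delta^2)+\gamma\Lambda .$$
This exceeds $h(n)$, because $n\ge\delta^{-2}$. Therefore
$$N_2\ge M\quad\Longrightarrow\quad U_2\le p_1-\gamma\delta/4 .\tag{C.6}$$

*Step 3. Arm 1 is the leader after Stage 1.*

All Stage 2 back moves then pull arm 1 and cost nothing. Suppose $\sqrt s\ge\delta M/(1-3\gamma)$. Then $s\ge\bar s$, and both $u/\sqrt s$ and $\sqrt{\Lambda/s}$ are $o(\delta)$. Lemma C.1(b) gives $N_2\ge M$, so the policy commits by (C.5) and (C.6).

The final number of probes thus satisfies $\sqrt s\le\delta M/(1-3\gamma)+1$. Stage 1 costs at most $Kn_0=o(\Lambda/\delta)$. Summing Lemma C.1(a) over the suboptimal arms gives
$$\mathcal R\le(K-1)\,\delta m^\star+C\gamma\Lambda/\delta .\tag{C.7}$$

*Step 4. Arm 2 is the leader after Stage 1.*

Arm 2 remains the leader throughout Stage 2, so Lemma C.2 gives $s<\bar s$ throughout that stage. A Stage 2 back move with $N_2\ge M$ would imply $U_2\ge p_1-o(\delta)$ by Lemma C.1(d), which contradicts (C.6). Hence there are at most $M+1$ such moves, and they cost at most $\delta(M+1)$.

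If Stage 3 begins, every count at that moment is at most $n_0+M+1+\bar s\le C\Lambda/\delta^2$. The exit condition and $G$ then give
$$U_2<L\le p_1-\frac{\Lambda^{1/4}-\sqrt u}{\sqrt{\max_iN_i}}\le p_1-c\,\Lambda^{-1/4}\delta .$$
Since $U_2$ never increases, (C.5) forces commitment within $C\Lambda^{3/2}/\delta^2$ probes. The same bound on probes holds if Stage 3 never begins. By Lemma C.1(a), all probes together cost $O(\Lambda^{3/4}/\delta)$. Hence
$$\mathcal R\le\delta m^\star+C\gamma\Lambda/\delta .\tag{C.8}$$

*Step 5. Averaging the two cases.*

On $G$, each arm $j\ge3$ has $Y_j(n_0)<Y_1(n_0)$, because $2\sqrt{u/n_0}<\Lambda^{-1/4}$. So Step 3 applies when $Y_1(n_0)>Y_2(n_0)$, and Step 4 applies when $Y_1(n_0)<Y_2(n_0)$.

Since $n_0\to\infty$ and $\delta\sqrt{n_0}\to0$, the Berry–Esseen theorem gives each of these two events probability $1/2+o(1)$. A tie has probability $o(1)$, and (C.4) bounds the regret in that case. Combining (C.4), (C.7) and (C.8), every typical instance satisfies, for large $T$,
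$$R_\pi(T;p)\le\frac K2\,\delta m^\star+C\gamma\Lambda\rho .$$
Integrate using (B.1) with $\eta=0$, and add the atypical instances. This gives
$$B_\pi(T)\le\Big(\frac K2c_f+C\gamma+o(1)\Big)\Lambda^2 .$$
Let $\gamma\downarrow0$. ∎

## D. Polynomial Regret of Plug-In Calibration

This appendix proves Proposition 5.

*Step 1. The calibration rule.*

Both ZLW policies calibrate after initialization and again whenever $\max_iN_i$ doubles. Let $q_1\ge\dots\ge q_K$ be the sorted estimates $\tilde p_i$, and suppose $q_1>q_2$. The rule sets $\zeta=1/q_1-0.2$ and $\beta=\zeta\alpha$, where $\alpha\ge0$ minimizes
$$\widehat T\sum_{k=2}^Kw_ke^{-\alpha\varrho_k}+(K-1)(1-q_1\zeta)\alpha,\qquad\varrho_k=\sum_{i\le k}\frac{2(1-q_i\zeta)(q_i-q_k)}{q_i(1-q_i)} .$$
The weights $w_k$ are nonnegative and sum to $K^{-1}\sum_i(q_1-q_i)\le1$. Up to time $T$, the design horizon satisfies $\widehat T\le T^{1+o(1)}$ for both policies.

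Since $1-q_1\zeta=0.2q_1$, the term $i=1$ gives
$$\varrho_k\ge\varrho:=\frac{0.4(q_1-q_2)}{1-q_1}.$$
Comparing the minimizer with the candidate $\varrho^{-1}\log\widehat T$ yields
$$\alpha\le\varrho^{-1}\log\widehat T+5/q_1 .\tag{D.1}$$

*Step 2. An unfavorable event.*

Consider the instances with $p_1\in[0.9895,0.99]$, $p_2\in[0.9885,0.989]$ and $p_j\le0.2$ for $j\ge3$. They have positive prior probability. Let $m=\lceil0.01\log T\rceil$, and let $\Omega$ be the event that
$$Y_1(m)=0,\qquad Y_2(n)\ge0.988\,n,\qquad Y_j(n)\le(n-1)/4\qquad(n\ge1,\ j\ge3).$$

The conditions on arms $2,\dots,K$ have probability bounded below uniformly over these instances. This follows from monotonicity in the means and the strong law, after prescribing a sufficiently long initial run of successes or failures. Therefore
$$\mathbb P_p(\Omega)\ge c\,(0.01)^m\ge c'\,T^{-0.047}.$$

*Step 3. The best arm is abandoned on $\Omega$.*

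As long as $N_1\le m$, each arm $j\ne2$ has $\tilde p_j\le1/4$. It also has fewer successes than arm 2 whenever their counts are equal. By (1), arm 2 therefore always has the largest count.

A recalibration occurs when $N_2=1024$. From then on, every recalibration has $q_1=\tilde p_2\ge0.9875$ and $q_2\le1/4$. Hence $\varrho\ge23.6$ and $0.8\le\zeta<1$, and the score of arm 2 is at least $0.988$.

Arm 1 has no successes, so it can be pulled only if $\alpha\ge0.988(N_1+0.8\alpha)$. By (D.1), this requires
$$N_1\le0.213\,\alpha\le0.0091\log\widehat T+2<m$$
for large $T$. Before that recalibration, $N_1\le1024<m$. Thus arm 1 never receives an $(m+1)$th pull on $\Omega$.

Every other pull costs at least $0.0005$. It follows that $B_\pi(T)\ge c''\,T^{0.953}$ for large $T$, which proves the proposition. ∎
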